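# Attainers, Feasibility and Varieties of Minimal Degree in Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton methods of Qi, Wu and Zhou solve a finite system with $p$ attainers and leave out the infinite constraint. We ask when the attainers themselves guarantee feasibility, for a constraint that is affine in $n$ variables and has a connected $m$-dimensional index set. We consider regular tuples of attainers, that is, interior nondegenerate local maximizers satisfying a linear independence condition. Suppose that such tuples exist, that $m\geqslant2$, that the data are analytic, and that a rank condition holds. Then either every regular tuple guarantees feasibility, or those which do are nowhere dense. The first case occurs exactly when the constraint functions span the quadratic forms on a variety of minimal degree, of dimension $m$ and degree $p$. For smooth data whose lower level problems have finitely many local minima, an open set of regular tuples can guarantee feasibility only if $n=(m+1)p$. Examples are given.

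**Key words:** Semi-infinite programming, semismooth Newton method, feasibility, tight immersion, variety of minimal degree

## 1. Introduction

We study the semi-infinite programming (SIP) problem

$$\min\{f(x): g(x,v)\leqslant0,\ \forall v\in V\},\qquad g(x,v)=a(v)^Tx-b(v),\tag{1}$$

where $x\in\Re^n$, the set $V=\{v\in\Re^m:c(v)\leqslant0\}$ is compact, and $f,a,b,c$ are of class $C^\infty$. Throughout, $D=\{v:c(v)<0\}$ is nonempty, connected and dense in $V$, and the components $a_1,\dots,a_n$ are linearly independent on $V$.

Fix $p\geqslant1$ and let $P=\{1,\dots,p\}$. Qi, Wu and Zhou [12] apply Newton methods to the system

$$\begin{aligned}
&\nabla f(x)+\sum_{i\in P}u_i\nabla_xg(x,v^i)=0,&&\phi(u_i,-g(x,v^i))=0,\\
&u_i\nabla_vg(x,v^i)-\sum_jw^i_j\nabla c_j(v^i)=0,&&\phi(w^i_j,-c_j(v^i))=0,
\end{aligned}\tag{2}$$

for all $i\in P$ and all $j$. Here $\phi$ is the minimum function or the Fischer-Burmeister function, and the points $v^i$ are the **attainers**. The infinite constraint does not appear in (2). It is checked afterwards in [12], under the following assumption.

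**(A0).** For each $x$, the function $-g(x,\cdot)$ has finitely many local minimizers on $V$.

It is observed in [12] that no check is needed when the lower level problem is convex. Later methods enforce feasibility through an integral constraint [11], or assume a convex lower level [13]. However, convexity is not the only reason why the check can be unnecessary. For instance, a univariate polynomial of degree $2p$ with $p$ distinct double roots cannot change sign. This suggests a question: *for which constraints do $p$ attainers guarantee feasibility?*

We call $\mathbf v=(v^1,\dots,v^p)\in D^p$ a **regular tuple** of $x$ if

$$g(x,v^i)=0,\quad\nabla_vg(x,v^i)=0,\quad\nabla^2_{vv}g(x,v^i)\prec0\qquad\text{for }i\in P,\tag{3}$$

and the $(m+1)p$ vectors $a(v^i)$, $\partial_ja(v^i)$ are linearly independent. These conditions can be tested at a computed solution of (2). They imply $p\leqslant n/(m+1)$. Let $\Omega_p$ be the set of tuples which are regular for some $x$. We call $\mathbf v\in\Omega_p$ **safe** if every $x$ having $\mathbf v$ as a regular tuple is feasible. Let

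$$L=\operatorname{span}\{a_1,\dots,a_n,b\},\qquad N=(m+1)p+\tfrac12m(m+1).$$

Our main result, Theorem 2, concerns analytic data with $m\geqslant2$ and $\Omega_p\neq\emptyset$. It uses the following rank condition.

**(B).** For some $\mathbf v\in D^p$, the values and gradients of a function in $L$ at $v^1,\dots,v^p$, together with its Hessian at $v^1$, can be prescribed arbitrarily.

Under these assumptions, either all regular tuples are safe, or the safe ones are nowhere dense. The first case occurs exactly when $L$ is the space of quadratic forms on a variety of minimal degree, of dimension $m$ and degree $p$. In that case $\dim L=N$. Thus a property of the system (2) forces an algebraic structure on data which were only assumed to be analytic.

The varieties of minimal degree are the quadrics, the rational normal scrolls (including projective space), and the Veronese surface and its cones [5]. Blekherman, Smith and Velasco [3] showed that they are the real varieties on which every nonnegative quadratic form is a sum of squares, extending Hilbert's theorem [6].

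The closest earlier work that we know concerns $p=1$ and belongs to the theory of tight immersions; see [1] for a survey. Kuiper [7] proved that a tight immersion of a closed $m$-manifold spans at most $m(m+3)/2$ affine dimensions, which is $N-1$ for $p=1$. Little and Pohl [8] proved that for $m\geqslant2$ equality characterizes the Veronese embedding, up to projective transformations. Their results do not need analyticity. Kuiper's argument, applied at $p$ points, gives only $n\leqslant p(m+1)(m+2)/2$, which allows one free Hessian at each attainer. Under our assumptions, one Hessian determines all the others.

From that theory we take the idea that the cubic term of a nonnegative function vanishes on the kernel of its Hessian at a zero, and that this produces curves of zeros. We also use the envelope argument behind Terracini's lemma. For related classifications of complex varieties by tangent hyperplanes and tangential projections, see [4, 10]. Spurious solutions on varieties of minimal degree are studied in [2], for the different problem of low-rank factorization.

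Section 2 relates safe tuples to Newton's method and reformulates them in terms of $L$. Section 3 treats smooth data under (A0). Section 4 proves the classification. Examples are given in Section 5, and Section 6 concludes the paper.

We write $S^m$ for the real symmetric $m\times m$ matrices, $\nabla^3h(v)$ for the third derivative of $h$ as a trilinear form, and $\mathbb P^k$ for complex projective space. Elements of $L$ are regarded as functions on $V$.

## 2. A Reformulation

We first show that every unsafe tuple leads to an infeasible limit of Newton's method, for a strongly convex objective.

PROPOSITION 1. *Let $\mathbf v$ be a regular tuple of $\bar x$, and let $f(x)=\frac12\|x-\bar x-\sum_ia(v^i)\|^2$. Then $\bar x$ and $\mathbf v$, with $u_i=1$ and $w^i=0$, solve (2). Newton's method converges locally and Q-quadratically to this solution, whether or not $\bar x$ is feasible.*

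*Proof.* Substitution shows that (2) holds. Since $u_i>0$ and $c(v^i)<0$, the system is smooth near this solution. Let $(d,\mu,\xi,\zeta)$ be in the kernel of its Jacobian, with blocks corresponding to $(x,u,\mathbf v,w)$. Then $\zeta=0$, and

$$d+\sum_i\big(\mu_ia(v^i)+a'(v^i)\xi_i\big)=0,\qquad a(v^i)^Td=0,\qquad a'(v^i)^Td+\nabla^2_{vv}g(\bar x,v^i)\xi_i=0.$$

Multiplying the first equation by $d^T$ gives $\|d\|^2-\sum_i\xi_i^T\nabla^2_{vv}g(\bar x,v^i)\xi_i=0$. By (3), $d=0$ and $\xi=0$. The vectors $a(v^i)$ are independent, so $\mu=0$. Hence the Jacobian is nonsingular. ∎

Let $L^+$ be the set of positive multiples of the functions $-g(x,\cdot)$. It equals $L$ if $b$ is in the span of the $a_k$, and it is an open half-space of $L$ otherwise. For $\mathbf v\in D^p$, define $J_{\mathbf v}:L\to\Re^{(m+1)p}$ by $J_{\mathbf v}h=(h(v^i),\nabla h(v^i))_{i\in P}$. Put

$$L_{\mathbf v}=\ker J_{\mathbf v},\qquad K_{\mathbf v}=\{h\in L_{\mathbf v}\cap L^+:\nabla^2h(v^i)\succ0\text{ for }i\in P\}.$$

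For any $x$, the space $L$ is spanned by the $a_k$ and $g(x,\cdot)$. So, when (3) holds, the independence condition is equivalent to surjectivity of $J_{\mathbf v}$. Thus $\mathbf v\in\Omega_p$ if and only if $J_{\mathbf v}$ is onto and $K_{\mathbf v}\neq\emptyset$. Such a tuple is safe if and only if every $h\in K_{\mathbf v}$ is nonnegative on $V$.

Where $J_{\mathbf v}$ is onto, the spaces $L_{\mathbf v}$ form a smooth vector bundle. Each $h\in K_{\mathbf v}$ therefore extends to a smooth local section with values in the cones $K_{\mathbf v'}$. It follows that $\Omega_p$ is open, and that *the safe tuples form a closed subset of $\Omega_p$*.

Let $B_{\mathbf v}$ be the set of $h\in L_{\mathbf v}\cap L^+$ such that all the matrices $\nabla^2h(v^i)$ are positive semidefinite and at least one is singular.

LEMMA 1. *Let $\mathbf v$ be safe.*

*(a) Each $h\in B_{\mathbf v}$ is nonnegative on $V$, and the restriction of $\nabla^3h(v^i)$ to $\ker\nabla^2h(v^i)$ is zero for $i\in P$.*

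*(b) If $\dim L_{\mathbf v}\geqslant2$, then $B_{\mathbf v}$ is not contained in any semialgebraic subset of $L_{\mathbf v}$ of codimension at least two. In particular, $B_{\mathbf v}\neq\emptyset$.*

*Proof.* (a) Take $h_0\in K_{\mathbf v}$. Then $h+\varepsilon h_0\in K_{\mathbf v}$ for all $\varepsilon>0$, so $h\geqslant0$. If $\nabla^2h(v^i)\xi=0$, then

$$0\leqslant h(v^i+\tau\xi)=\tfrac16\tau^3\,\nabla^3h(v^i)[\xi,\xi,\xi]+O(\tau^4)$$

for small $\tau$ of both signs. So the cubic term is zero, and polarization gives the assertion.

(b) The set $C=L_{\mathbf v}\cap L^+$ is open and convex in $L_{\mathbf v}$. The set $C\setminus B_{\mathbf v}$ is the disjoint union of $K_{\mathbf v}$ and the open set $K'$ on which some Hessian has a negative eigenvalue. If $K'$ were empty, every function in the closure of $C$ would be nonnegative. This is impossible, because that closure contains $e$ and $-e$ for some $e\neq0$.

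Suppose that $B_{\mathbf v}$ lies in a semialgebraic set of codimension at least two, which we may take to be closed. The complement of this set in $C$ is connected and dense. It lies in $K_{\mathbf v}\cup K'$ and meets both of these open sets, a contradiction. ∎

## 3. Safe Tuples under Assumption (A0)

This section uses neither analyticity nor (B).

THEOREM 1. *Suppose that (A0) holds and that some nonempty open subset $\Omega$ of $\Omega_p$ consists of safe tuples. Then $n=(m+1)p$.*

*Proof.* By (A0), no $g(x,\cdot)$ vanishes identically. Hence $\dim L=n+1$, and $\dim L_{\mathbf v}=n+1-(m+1)p$ on $\Omega$. Suppose that $n>(m+1)p$. Consider the manifold

$$E=\{(\mathbf v,h):\mathbf v\in\Omega,\ h\in L_{\mathbf v}\cap L^+\}$$

and its subset $B=\{(\mathbf v,h)\in E:h\in B_{\mathbf v}\}$, which is nonempty by Lemma 1(b). Put

$$A(\mathbf v,h)=\operatorname{diag}\{\nabla^2h(v^1),\dots,\nabla^2h(v^p)\}.$$

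Choose a point of $B$ at which $k=\dim\ker A$ is smallest, and work near this point. There the sum $\rho$ of the $k$ smallest eigenvalues of $A$ is smooth, since these are separated from any remaining eigenvalues. By the choice of $k$, we have $\dim\ker A=k$ and $\rho=0$ at the nearby points of $B$.

Let $h_{\mathbf v}\in K_{\mathbf v}$ be a smooth local section. Along each line $\tau\mapsto(\mathbf v,h+\tau h_{\mathbf v})$, all the ordered eigenvalues of $A$ increase at a rate bounded below by a positive constant. Hence $\{\rho=0\}$ is a smooth hypersurface. At a nearby point of this hypersurface, the smallest eigenvalue is nonpositive and close to zero. So the line through that point meets $B$ at a small $\tau\geqslant0$. There $\rho=0$ again, which forces $\tau=0$. Thus $B$ coincides locally with $\{\rho=0\}$.

Choose a smooth unit vector $\xi=(\xi_1,\dots,\xi_p)\in\ker A$ along $B$, and consider the vector field $X=(\xi,0)$. It annihilates the functions $h(v^i)$ and $\nabla h(v^i)$, which define $E$ and have independent differentials. So $X$ is tangent to $E$. If $\eta^1,\dots,\eta^k$ is an orthonormal basis of $\ker A$, then Lemma 1(a) gives

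$$d\rho(X)=\sum_{l=1}^k\sum_{i\in P}\nabla^3h(v^i)[\xi_i,\eta^l_i,\eta^l_i]=0.$$

Hence $X$ is tangent to $B$. Along an integral curve of $X$, the function $h$ is fixed and at least one $v^i$ moves. So a nonnegative function $h\in L^+$ has infinitely many zeros, all of which are minimizers. This contradicts (A0). ∎

Example 1 below shows that the case $n=(m+1)p$ occurs for all $m$ and $p$.

## 4. Safe Tuples for Analytic Constraints

By a **variety** we mean an irreducible complex projective variety $Y\subseteq\mathbb P^{r-1}$ which is defined over $\Re$, lies in no hyperplane, and has Zariski dense real points. Let $R_2(Y)$ be the space of real quadratic forms modulo those vanishing on $Y$. We use the following classical fact, in the form given in [3, Lemma 3.1]. If $\dim Y=k$, then

$$\dim R_2(Y)\geqslant r+(r-1)+\dots+(r-k),\tag{4}$$

with equality if and only if $\deg Y=r-k$. In the case of equality, $Y$ is said to have **minimal degree**. For $r=m+p$ and $k=m$, the right hand side of (4) is $N$.

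THEOREM 2. *Suppose that $m\geqslant2$, that $a$ and $b$ are real analytic on $D$, that (B) holds, and that $\Omega_p\neq\emptyset$. Then the following statements are equivalent.*

*(i) Every tuple in $\Omega_p$ is safe.*

*(ii) Some nonempty open subset of $\Omega_p$ consists of safe tuples.*

*(iii) There are a variety $Y\subseteq\mathbb P^{m+p-1}$ of dimension $m$ and degree $p$, and a map $y:V\to\Re^{m+p}$ with values in the affine cone over $Y$, such that*

$$L=\{y^TQy:Q\in S^{m+p}\}.$$

*If they hold, then $\dim L=N$, so that $n=N-1$ or $n=N$. If they fail, then the unsafe tuples are open and dense in $\Omega_p$.*

The sign of $y(v)$ is immaterial, and $y$ is not required to be continuous. The main step is to derive (iii) from (ii). In Lemmas 2–4 we assume the hypotheses of the theorem and (ii). We repeatedly use the fact that a polynomial in elements of $L$ which vanishes on a nonempty open subset of $D$ vanishes on $V$.

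LEMMA 2. *After renumbering the attainers, there is a product of open balls $\Omega=D_1\times\dots\times D_p$ consisting of safe tuples with the following properties. For $\mathbf v\in\Omega$ and $i\in P$, the map*

$$\Sigma_i:L_{\mathbf v}\to S^m,\qquad h\mapsto\nabla^2h(v^i),$$

*is bijective. Moreover, for $\mathbf v\in\Omega$ and $i=1$,*

$$h\in L_{\mathbf v},\quad\nabla^2h(v^i)\xi=0\quad\Longrightarrow\quad\nabla^3h(v^i)[\xi,\xi,\xi]=0.\tag{5}$$

*In particular, $\dim L=N$.*

*Proof.* By analyticity, the tuples having the property in (B) are open and dense in the connected set $D^p$. The same is true with any $v^i$ in the role of $v^1$. So there is a nonempty open set $\Omega$ of safe tuples on which every $\Sigma_i$ is onto. There $\dim L_{\mathbf v}\geqslant3$.

Fix $\mathbf v\in\Omega$. The pairs $([\xi],h)$ with $h\in L_{\mathbf v}$ and $\nabla^2h(v^i)\xi=0$ form a vector bundle of rank $\dim L_{\mathbf v}-m$ over real projective $(m-1)$-space. Its total space is a connected analytic manifold of dimension $\dim L_{\mathbf v}-1$.

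If (5) fails for $i$, the equation $\nabla^3h(v^i)[\xi,\xi,\xi]=0$ defines a nowhere dense algebraic subset of this manifold. The projection of that subset to $L_{\mathbf v}$ is semialgebraic and has codimension at least two. If (5) failed for every $i$, these $p$ projections would cover $B_{\mathbf v}$ by Lemma 1(a), contrary to Lemma 1(b). So each $\mathbf v\in\Omega$ satisfies (5) for some $i$.

For fixed $\xi\neq0$, the space $\{h\in L_{\mathbf v}:\nabla^2h(v^i)\xi=0\}$ has constant dimension and depends continuously on $\mathbf v$. Hence the tuples satisfying (5) for a given $i$ form a closed subset of $\Omega$. One of these $p$ closed sets has an interior point. Renumbering and shrinking $\Omega$, we may assume that it is a product of balls on which (5) holds for $i=1$.

Now fix $v^2,\dots,v^p$. For $t\in D_1$, let $W(t)$ be the kernel of $\Sigma_1$ at the tuple $(t,v^2,\dots,v^p)$. These spaces form a smooth subbundle of $D_1\times L$. Let $e_t$ be a local section. By (5), applied to every $\xi$, we have $(\partial^\alpha e_t)(t)=0$ for all multi-indices with $|\alpha|\leqslant3$. Differentiating the identities with $|\alpha|\leqslant2$ with respect to $t_j$ gives

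$$\Big(\partial^\alpha\frac{\partial e_t}{\partial t_j}\Big)(t)=0\qquad\text{for }|\alpha|\leqslant2.$$

The function $\partial e_t/\partial t_j$ and its gradient also vanish at $v^2,\dots,v^p$. So it belongs to $W(t)$.

A subbundle whose sections are preserved by differentiation is constant on $D_1$. Its elements therefore vanish at every $t\in D_1$, and so are zero. Thus $\Sigma_1$ is bijective. By dimension, the other $\Sigma_i$ are bijective too. ∎

For $\mathbf v\in\Omega$, Lemma 2 allows us to define $M_{\mathbf v}:V\to S^m$ by

$$h(v)=\operatorname{tr}\big(M_{\mathbf v}(v)\nabla^2h(v^1)\big)\qquad\text{for all }h\in L_{\mathbf v}.\tag{6}$$

For $\alpha,\beta\in\Re^m$, the function $\alpha^TM_{\mathbf v}\beta$ is the element of $L_{\mathbf v}$ whose Hessian at $v^1$ is $\frac12(\alpha\beta^T+\beta\alpha^T)$.

LEMMA 3. *Let $\mathbf v\in\Omega$ and $M=M_{\mathbf v}$.*

*(a) For every $v\in V$, the matrix $M(v)$ is positive semidefinite and has rank at most one.*

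*(b) Near each $v^i$ we have $M=\ell\ell^T$, where $\ell$ is an analytic map into $\Re^m$, $\ell(v^i)=0$, and $\ell'(v^i)$ is nonsingular.*

*Proof.* (a) Let $L'$ consist of the functions in $L$ which vanish, together with their gradients, at $v^2,\dots,v^p$. By Lemma 2, the map $h\mapsto(h(t),\nabla h(t),\nabla^2h(t))$ is a bijection from $L'$ onto $\Re\times\Re^m\times S^m$ for each $t\in D_1$. Hence

$$\mathcal N=\{(t,h)\in D_1\times L':h(t)=0,\ \nabla h(t)=0,\ \operatorname{rank}\nabla^2h(t)=m-1\}$$

is a manifold. It is defined locally by the equations $h(t)=0$, $\nabla h(t)=0$ and $\det\nabla^2h(t)=0$, which have independent differentials.

Choose locally on $\mathcal N$ a smooth unit vector $\xi\in\ker\nabla^2h(t)$. The field $(\xi,0)$ annihilates $h(t)$ and $\nabla h(t)$. Applied to the determinant, it gives a multiple of $\nabla^3h(t)[\xi,\xi,\xi]$, which is zero by (5). So the field is tangent to $\mathcal N$.

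Let $\Delta$ be the hypersurface of those $h\in L_{\mathbf v}$ for which $\nabla^2h(v^1)$ has rank $m-1$. Locally on $\Delta$, the flow of the field gives curves $\gamma(\tau,h)$, smooth in $(\tau,h)$, such that

$$\gamma(0,h)=v^1,\qquad\partial_\tau\gamma(0,h)=\xi,\qquad h(\gamma(\tau,h))=0,\qquad\nabla h(\gamma(\tau,h))=0.$$

Here $\xi$ spans $\ker\nabla^2h(v^1)$. Differentiate the third identity with respect to $h\in\Delta$ and use the fourth. This gives $e(\gamma(\tau,h))=0$ for every $e$ in the tangent space

$$T_h\Delta=\{e\in L_{\mathbf v}:\xi^T\nabla^2e(v^1)\xi=0\}.$$

By (6), $M(\gamma(\tau,h))$ is a multiple of $\xi\xi^T$.

Let $\xi$ range over a small open part of the unit sphere, and let $h_\xi\in\Delta$ have Hessian $I-\xi\xi^T$ at $v^1$. Then $\gamma(\tau,h_\xi)=v^1+\tau\xi+\tau^2\theta(\tau,\xi)$ with $\theta$ smooth. As a map of $(\tau,\xi)$, this is a local diffeomorphism for small $\tau\neq0$. So the $2\times2$ minors of $M$ vanish on an open set, and hence on $V$.

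Finally, apply (6) to some $h\in K_{\mathbf v}$. Since $h\geqslant0$ and $\nabla^2h(v^1)\succ0$, a nonzero eigenvalue of $M(v)$ must be positive.

(b) The ring of real analytic germs at $v^i$ is a unique factorization domain, and $M$ has rank one over its field of fractions. Divide a nonzero column of $M$ by the greatest common divisor of its entries, and call the result $\ell$. Any vector of germs proportional to $\ell$ is then a multiple of $\ell$ by a germ. Applying this to the columns of $M$, and using symmetry, we get $M=\omega\ell\ell^T$ for a germ $\omega$.

For $\alpha\neq0$, the function $\alpha^TM\alpha=\omega(\alpha^T\ell)^2$ is a nonzero element of $L_{\mathbf v}$. Since $\Sigma_i$ is injective, it vanishes to order exactly two at $v^i$. As $m\geqslant2$, some $\alpha\neq0$ satisfies $\alpha^T\ell(v^i)=0$. Hence $\omega(v^i)\neq0$. It follows that every $\alpha^T\ell$ with $\alpha\neq0$ vanishes to order exactly one. So $\ell(v^i)=0$ and $\ell'(v^i)$ is nonsingular. By (a), $\omega(v^i)>0$, and we replace $\ell$ by $\sqrt\omega\,\ell$. ∎

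Lemma 3 describes each $L_{\mathbf v}$ separately as a space of quadratic forms. We now join these descriptions by moving the attainers along a hypersurface.

Fix $\mathbf v\in\Omega$. Choose disjoint neighborhoods $O_i\subseteq D_i$ of the points $v^i$, each mapped diffeomorphically by the corresponding $\ell$ onto a ball centered at $0$. Regard $\ell=(\ell_1,\dots,\ell_m)$ as one map on $O=O_1\cup\dots\cup O_p$, and identify each element of $L$ with its restriction to $O$. Define

$$Z_i=\{v\in O_i:\ell_1(v)=0\},\qquad U=\{\psi\text{ analytic on }O:\ell_1\psi\in L\}.$$

Each $Z_i$ is connected. The space $U$ is finite-dimensional and contains $\ell_1,\dots,\ell_m$.

LEMMA 4. *The product of any two elements of $U$ belongs to $L$. Moreover, there are $\psi_1,\dots,\psi_p\in U$ with $\psi_i(v^k)=\delta_{ik}$.*

*Proof.* For $\mathbf t=(t^1,\dots,t^p)\in Z_1\times\dots\times Z_p\subseteq\Omega$, let $U_{\mathbf t}$ consist of the elements of $U$ which vanish at all the $t^i$. We claim that

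$$\dim U_{\mathbf t}=m,\qquad\text{and}\qquad\psi^2\in L\ \text{ for all }\psi\in U_{\mathbf t}.\tag{7}$$

Put $\alpha=\nabla\ell_1(t^1)$. The function $\ell_1^2$ belongs to $L_{\mathbf t}$, so $\ell_1^2=2\alpha^TM_{\mathbf t}\alpha$. For any $\beta\in\Re^m$, Lemma 3(a) gives

$$(2\alpha^TM_{\mathbf t}\beta)^2=\ell_1^2\cdot2\beta^TM_{\mathbf t}\beta.$$

Thus $2\alpha^TM_{\mathbf t}\beta$ vanishes on every $Z_i$. Since $\ell_1$ is a coordinate function on $O_i$, we can write $2\alpha^TM_{\mathbf t}\beta=\ell_1\psi^\beta$ with $\psi^\beta\in U$. Then $(\psi^\beta)^2=2\beta^TM_{\mathbf t}\beta\in L_{\mathbf t}$. Hence $\psi^\beta\in U_{\mathbf t}$, and the linear map $\beta\mapsto\psi^\beta$ is injective.

Conversely, if $\psi\in U_{\mathbf t}$, then $\ell_1\psi\in L_{\mathbf t}$. Comparing Hessians at $t^1$ shows that $\psi=\psi^\beta$ with $\beta=\nabla\psi(t^1)$. This proves (7).

The function $\ell_2$ takes both signs on each $Z_i$, and so does every $\psi\in U$ close to $\ell_2$. Such a $\psi$ has a zero on each $Z_i$, and therefore $\psi^2\in L$ by (7). The quadratic map sending $\psi$ to $\psi^2$ modulo $L$ thus vanishes on an open subset of $U$, and hence on all of $U$. Polarization gives the first assertion.

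For the second, obtain $\mathbf t$ from $\mathbf v$ by moving only $v^i$, to a point of $Z_i$ where $\ell_2\neq0$. Then $\ell_2\in U_{\mathbf v}\setminus U_{\mathbf t}$. These two spaces have the same dimension, so there is an element of $U_{\mathbf t}\setminus U_{\mathbf v}$. It vanishes at $v^k$ for $k\neq i$ but not at $v^i$, and we normalize it to obtain $\psi_i$. ∎

*Proof of Theorem 2.* Since $\Omega_p$ is open and nonempty, (i) implies (ii).

Assume (ii), and define $y=(\ell_1,\dots,\ell_m,\psi_1,\dots,\psi_p)$ on $O$. Its components are linearly independent. By Lemma 4, the entries of $G=yy^T$ belong to $L$. The $N$ entries

$$\psi_i^2,\qquad\psi_i\ell_j,\qquad\ell_j\ell_k\quad(j\leqslant k)$$

are linearly independent. Indeed, in a linear relation the values at the $v^i$ eliminate the first group, the gradients then eliminate the second, and the Hessian at $v^1$ eliminates the third. By Lemma 2, these entries span $L$.

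The matrix $G$ extends to $V$ because its entries do, and its $2\times2$ minors vanish on $V$. Its upper left block is $M_{\mathbf v}$, whose trace is positive on a dense subset of $V$. So $G$ is positive semidefinite there, and by continuity everywhere. We may therefore extend $y$ to $V$ so that $G=yy^T$. Then $L=\{y^TQy:Q\in S^{m+p}\}$.

The map $y$ has no zero on $O_1$. Let $Y$ be the Zariski closure of $\{[y(v)]:v\in O_1\}$. It is defined over $\Re$ and has dense real points. It is irreducible because $y$ is analytic on the connected set $O_1$.

If a linear combination of the components of $y$ vanishes on $O_1$, then its product with $\ell_1$ is the zero element of $L$. So it vanishes on $O$ and is the trivial combination. Hence $Y$ lies in no hyperplane. Also $\dim Y\geqslant m$, since $\ell/\psi_1$ is a coordinate system near $v^1$.

By construction, $R_2(Y)$ is isomorphic to $L$ and has dimension $N$. The right hand side of (4) is strictly increasing in $k\leqslant r-1$. So $\dim Y=m$ and $\deg Y=p$. Finally, let $F$ be a real form vanishing on $Y$. Then $F(y)^2$ is a polynomial in the entries of $G$ which vanishes on $O_1$, and hence on $V$. Thus $y(V)$ lies in the cone over $Y$. This proves (iii).

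Now assume (iii). Substitution of $y$ maps $R_2(Y)$ onto $L$. Since $\dim R_2(Y)=N$, and $\dim L\geqslant N$ by (B), this map is bijective. In particular, the values of $y$ on any nonempty open subset of $D$ span $\Re^{m+p}$. Otherwise the square of a nonzero linear form would be mapped to zero. Note also that $yy^T$ is analytic on $D$. So near any point of $D$ where $y\neq0$, the signs can be chosen to make $y$ analytic.

Let $\mathbf v\in\Omega_p$. Since $J_{\mathbf v}$ is onto, all the $y(v^i)$ are nonzero, and $y(v^1),\partial_1y(v^1),\dots,\partial_my(v^1)$ are linearly independent. After arbitrarily small successive moves of $v^2,\dots,v^p$, these vectors together with $y(v^2),\dots,y(v^p)$ form a basis of $\Re^{m+p}$.

The dual basis gives linear combinations $\ell_1,\dots,\ell_m$ of the components of $y$ which vanish at all the $v^i$ and satisfy $\ell'(v^1)=I$. Their products belong to $L_{\mathbf v}$ and have independent Hessians at $v^1$. By dimension they form a basis of $L_{\mathbf v}$. Therefore

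$$h=\tfrac12\,\ell^T\nabla^2h(v^1)\,\ell\qquad\text{for all }h\in L_{\mathbf v}.\tag{8}$$

So the moved tuple is safe. The safe tuples are thus dense and closed in $\Omega_p$, which proves (i).

The equality $\dim L=N$ was obtained above. If (ii) fails, the closed set of safe tuples has empty interior in $\Omega_p$, which is the last assertion. ∎

REMARK 1. Under the assumptions of Theorem 2, formula (8) shows why the attainers certify feasibility when (i) holds. For a dense set of regular tuples, $-g(x,\cdot)$ is a sum of $m$ squares, obtained by factoring the Hessian at a single attainer.

## 5. Examples

We first give a class of polynomial constraints for which all the assumptions of Theorem 2 hold automatically.

COROLLARY 1. *Let $m\geqslant2$. Let $U$ be an $r$-dimensional space of polynomials on $\Re^m$ containing the affine functions, and let $Y_U\subseteq\mathbb P^{r-1}$ be the variety parametrized by a basis of $U$. Suppose that $a_1,\dots,a_n$ is a basis of the span of the products of two elements of $U$, that $b$ lies in this span, and that $1\leqslant p\leqslant r-m$. Then $\Omega_p$ is dense in $D^p$. If $p=r-m=\deg Y_U$, every regular tuple is safe. Otherwise the unsafe tuples are open and dense in $D^p$.*

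*Proof.* The value and gradient at one point give $m+1$ independent functionals on $U$. Since $m+p\leqslant r$, we can add evaluations at $p-1$ general points and keep independence. So, for an open dense set of tuples and each $i\in P$, there are $\psi_i\in U$ and $\ell^{(i)}\in U^m$ with

$$\psi_i(v^k)=\delta_{ik},\qquad\ell^{(i)}(v^k)=0\quad(k\in P),\qquad(\ell^{(i)})'(v^i)=I.$$

The products $\psi_i^2$, $\psi_i\ell^{(i)}_j$ and $\ell^{(1)}_j\ell^{(1)}_k$ show that these tuples have the property in (B). They belong to $\Omega_p$, because $\sum_i\|\ell^{(i)}\|^2\in K_{\mathbf v}$.

We have $\dim Y_U=m$ and $L\cong R_2(Y_U)$. If (ii) holds, then (4) gives

$$N=\dim L\geqslant(m+1)(r-m)+\tfrac12m(m+1)\geqslant N.$$

Hence $p=r-m=\deg Y_U$. Conversely, these equalities give (iii). ∎

For example, every regular tuple is safe in the following cases.

- **Scrolls.** Let $v=(s_1,\dots,s_{m-1},t)$ and $s_m=1$. Let $U$ be spanned by the monomials $t^ks_j$ with $0\leqslant k\leqslant d_j$, where $d_j\geqslant0$ and $d_m\geqslant1$. Take $p=d_1+\dots+d_m$. This gives examples for all $m\geqslant2$ and $p\geqslant1$.
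- **Spheres.** Let $U$ be spanned by $1,v_1,\dots,v_m,\|v\|^2$, and take $p=2$. By stereographic projection this concerns quadratic functions on a sphere; compare Martínez [9].
- **Bivariate quartics.** Let $m=2$, let $U$ consist of all polynomials of degree at most two, and take $p=4$.

For the space of all polynomials of degree at most $2d$ in $m\geqslant2$ variables, $Y_U$ has minimal degree only in Hilbert's cases, $d=1$ and $m=d=2$. In every other case, for each $p\leqslant\binom{m+d}{d}-m$, an open dense set of tuples occurs in infeasible Newton limits as in Proposition 1.

The next example complements Theorem 1.

EXAMPLE 1. Let $V=[-1,1]^m$ and $v=(s,t)$ with $s\in\Re^{m-1}$. Let

$$-g(x,v)=\|s\|^2+t^{2p}+2s^T\beta(t)+\gamma(t),$$

where $x$ lists the coefficients of polynomials $\beta_j$ of degree less than $p$ and $\gamma$ of degree less than $2p$. Then $n=(m+1)p$. We have $-g=\|s+\beta(t)\|^2+\sigma(t)$, with $\sigma$ monic of degree $2p$.

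If $g$ and $\nabla_vg$ vanish at $p$ distinct points $(s^i,t_i)$, then $s^i=-\beta(t_i)$. So the $t_i$ are distinct, $\sigma=\prod_i(t-t_i)^2$, and $x$ is feasible. By Lagrange and Hermite interpolation, every interior tuple with distinct $t_i$ is regular.

Assumption (A0) holds as well. At a critical point of $g(x,\cdot)$ on a face of the cube, each free $s_j$ equals $-\beta_j(t)$. If $t$ is free, it is then a critical point of a monic polynomial of degree $2p$.

The remaining examples show that the implication from (ii) to (iii) in Theorem 2 needs each of the assumptions $m\geqslant2$, analyticity and (B). In each example, $b=0$ and $a$ is a basis of $L$.

EXAMPLE 2. Let $m=1$, $V=[-1,1]$ and $L=\operatorname{span}\{1,t,\dots,t^{2p-1},e^t\}$. By Rolle's theorem, a nonzero element of $L$ has at most $2p$ zeros, counted with multiplicity. It follows that (B) holds, and that all tuples of distinct interior points are regular and safe. But (iii) fails, because $t$ and $e^t$ are algebraically independent.

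EXAMPLE 3. Let $\chi_1,\dots,\chi_p\geqslant0$ be smooth functions with disjoint supports in $D$, each equal to one on some ball. Let $L$ consist of the functions $\sum_k\chi_kq_k$, where the $q_k$ are polynomials of degree at most two. Then (B) holds and $\Omega_p\neq\emptyset$.

Each point of a regular tuple lies in some set $\{\chi_k>0\}$. There $q_k$ has a nondegenerate minimum with value zero, so $q_k$ is positive at every other point. The $p$ attainers therefore use all $p$ indices $k$, and the tuple is safe. However, $n=p(m+1)(m+2)/2>N$ for $p\geqslant2$.

EXAMPLE 4. This example is analytic, and shows that (B) cannot be replaced by $n\geqslant N$. Let $m=2$, $V=[-\delta,\delta]\times[-\pi,(2p-1)\pi]$, $t_i=2\pi(i-1)$ and $d(t)=\min_i|t-t_i|$. For a function $\gamma$ of $t$, put

$$(T\gamma)(s,t)=\gamma''(t)+s\gamma'(t)+(1+s^2)\gamma(t).$$

Let $\gamma_0$ solve $\gamma_0''+\gamma_0=2-\cos2t-\cos3t$ with $\gamma_0(0)=\gamma_0'(0)=0$. It is $2\pi$-periodic and vanishes to order four at each $t_i$. For small $\delta$, there is therefore $\varepsilon>0$ with $T\gamma_0\geqslant\varepsilon d(t)^2$ on $V$. For a large constant $\kappa$, let

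$$\Gamma=\Big\{\sigma+\kappa\gamma_0\sum_i\sigma(t_i):\sigma\text{ a polynomial of degree less than }4p\Big\},\qquad L=T\Gamma.$$

Then $n=4p$. The derivatives of orders $0$ to $3$ at $t_1,\dots,t_p$, or at nearby points, are coordinates on $\Gamma$. For $h=T\gamma$, the vector $(h,h_s,h_t,h_{ss})$ at $(s,t)$ is an invertible linear function of $(\gamma,\gamma',\gamma'',\gamma''')(t)$.

So, for $\mathbf v$ near $\bar{\mathbf v}=((0,t_i))_{i\in P}$, the map $J_{\mathbf v}$ is onto. Moreover, $L_{\mathbf v}$ has a basis $h_1,\dots,h_p$, continuous in $\mathbf v$, with $\partial_s^2h_i(v^k)=2\delta_{ik}$. Write $v^k=(s'_k,t'_k)$. For $k\neq i$, the function $h_i$ is divisible by $(t-t'_k)^2$.

At $\bar{\mathbf v}$ we have $h_i=T\sigma_i+\kappa T\gamma_0$, where the polynomial $\sigma_i$ does not depend on $\kappa$. Taylor expansion gives a constant $C$ such that $T\sigma_i\geqslant-Cd(t)^2$ on $V$, and $T\sigma_i\geqslant s^2/2-Cd(t)^2$ for $t$ near $t_i$. Take $\kappa>C/\varepsilon$. Then:

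- the Hessian of $h_i$ at $v^i$ is positive definite;
- for $k\neq i$, the quotient $h_i/(t-t'_k)^2$ is positive on the segment $t=t'_k$;
- $h_i$ is positive on the rest of $V$.

These properties persist for $\mathbf v$ near $\bar{\mathbf v}$. For such $\mathbf v$ we have $\sum_ih_i\in K_{\mathbf v}$, and every element of $K_{\mathbf v}$ is a positive combination of the $h_i$. Hence (ii) holds. But $n=4p>3p+3=N$ for $p\geqslant4$, so (iii) fails.

## 6. Conclusion

We have studied when the infinite constraint follows from the finite system of [12] and a local test at the attainers, for constraints affine in $x$. For analytic data with $m\geqslant2$ which satisfy (B) and have regular tuples, this happens on an open set of tuples exactly for quadratic forms on varieties of minimal degree. The number of attainers is then the degree of the variety. Under (A0), it can happen on an open set only when $p=n/(m+1)$.

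Our results do not cover attainers on the boundary of $V$, or tuples which fail the independence condition, such as those with $p>n/(m+1)$. We also do not know whether, for analytic data without (B) and with $\Omega_p\neq\emptyset$, the safety of *all* regular tuples implies $\dim L\leqslant N$. Example 4 shows that safety on an open set does not.
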